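# Stratified Estimation of Sliced Wasserstein Distances: Subquadratic Time for Order One, Conditional Hardness for Large Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein distances are used because each slice is cheap. We ask whether the distance itself is cheap when it is wanted to relative accuracy. For order one, averaging over any coupling of uniform directions can require $M^{1-o(1)}$ slices to reach constant relative mean squared error between two $M$-point clouds, and hence almost quadratic time. We give a randomised stratified estimator that computes the sliced 1-Wasserstein distance between any two uniform $M$-point clouds in $\mathbb R^d$ to relative error $\varepsilon$ in $\tilde O(\varepsilon^{-2}dM^{5/3})$ operations, where the hidden factors are polylogarithmic and include the range of the integer coordinates. In contrast, under the randomised Gap Exponential Time Hypothesis, approximating the sliced distance of a large fixed order $p$ takes time $M^{\Omega(p)}$. For such orders it is then harder than computing the Wasserstein distance exactly.

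## 1 INTRODUCTION

Comparing two point clouds in Wasserstein distance means solving an assignment problem, which is expensive when the clouds are large. The sliced Wasserstein distance (Rabin et al., 2011) averages over one-dimensional projections instead, and each projected problem is solved by a sort. The average has to be estimated, so the real cost depends on how many sorts are needed.

Rowland et al. (2019) approached this question by coupling the projection directions. They showed that stratifying the sphere never increases the mean squared error (MSE). Their strata, indexed by induced matchings, were too complicated to sample from, and they studied orthogonal directions as a tractable substitute. Later work has developed control variates, repulsive point processes and spherical designs (Leluc et al., 2024; Petrovic et al., 2026; Clément and Steinerberger, 2026), and still recommends orthogonal directions in high dimension.

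The error bounds in this literature are additive (see also Nietert et al., 2022). They say little when the distance is small, as it is once a model fits its data well. For relative error, it has not been clear that slicing saves anything. The fastest $(1+\varepsilon)$-approximation known to us for the unsliced 1-Wasserstein distance in high dimension takes time $M^{2-\tilde\Omega(\varepsilon^{1/3})}$ (Beretta et al., 2025). We know of no earlier algorithm for the sliced distance whose exponent is below two independently of $\varepsilon$ and $d$.

In this paper we give such an algorithm for order one, the order used in the experiments of Rowland et al. (2019). All our results concern uniform clouds of equal size $M$. Our contributions are as follows.

- In Section 3, we show that every coupling of uniform directions needs $M^{1-o(1)}$ slices, in the worst case, to estimate $\mathrm{SW}_1$ with constant relative MSE.
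- In Section 4, we prove our main result: $\mathrm{SW}_1$ can be approximated to relative error $\varepsilon$ in $\tilde O(\varepsilon^{-2}dM^{5/3})$ operations. We stratify directions by the size of their transport cost, and discard most of them after projecting only a small part of the data.
- In Section 5, we show that under the randomised Gap Exponential Time Hypothesis, approximating $\mathrm{SW}_p$ for large fixed $p$ takes time $M^{\Omega(p)}$, even within a small power of $M$.

The order $p=2$ is not settled here. Proofs are in the Appendix.

## 2 WASSERSTEIN AND SLICED WASSERSTEIN DISTANCES

Let $\eta=\frac1M\sum_{i=1}^M\delta_{x_i}$ and $\mu=\frac1M\sum_{i=1}^M\delta_{y_i}$ be measures on $\mathbb R^d$, where $M\ge2$ and points may be repeated. Write $\Pi_v(x)=\langle v,x\rangle$.

**Definition 2.1.** For $p\geq1$,
$$
\mathrm W_p^p(\eta,\mu)=\min_{\pi\in\mathcal S_M}\frac1M\sum_i\|x_i-y_{\pi(i)}\|_2^p,\qquad
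\mathrm{SW}_p^p(\eta,\mu)=\mathbb E_{v\sim\mathrm{Unif}(S^{d-1})}\mathrm W_p^p\big((\Pi_v)_\#\eta,(\Pi_v)_\#\mu\big).
$$

For order one it is convenient to use Gaussian directions and unnormalised counts. For $g\in\mathbb R^d$ set
$$
D_g(t)=\#\{i:\langle g,x_i\rangle\le t\}-\#\{i:\langle g,y_i\rangle\le t\},\qquad f(g)=\int_{\mathbb R}|D_g(t)|\,\mathrm dt .
$$
Then $f(g)$ is the cost of the sorted matching of the projected points, and can be computed in $O(M(d+\log M))$ operations. The same representation underlies the estimators of Vauthier et al. (2026). With $g\sim N(0,I_d)$, put
$$
S=\mathbb Ef(g)=M\,\mathbb E\|g\|_2\;\mathrm{SW}_1(\eta,\mu),\qquad W=M\,\mathrm W_1(\eta,\mu),\qquad \kappa=W/S\ge1 .
$$
We assume $\eta\ne\mu$, which can be checked by sorting.

**Computational model.** Input coordinates are integers in $[-\Delta,\Delta]$. Our algorithm uses unit-cost real arithmetic and exact samples from standard distributions. For $\varepsilon\in(0,1)$ we write $P=Md\Delta/\varepsilon$, and $\tilde O$ hides fixed powers of $\log P$.

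## 3 THE LIMITS OF COUPLED DIRECTIONS

Independent sampling, orthogonal sampling, randomly rotated designs and the stratified estimators of Rowland et al. (2019) all average the exact costs of $N$ marginally uniform directions. One family of inputs is difficult for all of them.

**Proposition 3.1.** For every $\gamma\in(0,1)$ there are a dimension $d$ and pairs of $M$-point clouds in $\mathbb R^d$, with $M$ arbitrarily large, such that the following holds. For any joint law of $v_1,\dots,v_N$ with uniform marginals on $S^{d-1}$,
$$
\mathbb E\left[\left(\frac{\frac1N\sum_n \mathrm W_1((\Pi_{v_n})_\#\eta,(\Pi_{v_n})_\#\mu)}{\mathrm{SW}_1(\eta,\mu)}-1\right)^2\right]\ge\frac{M^{1-\gamma}}N-1 .
$$

The clouds are the two colour classes of a chessboard. Their projections nearly cancel, except in rare directions aligned with the lattice. Lattices are also used for lower bounds on sliced distances by Niles-Weed and Shkrob (2026).

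## 4 STRATIFIED ESTIMATION IN SUBQUADRATIC TIME

Our estimator may still look at about $M$ directions, but it sorts the whole data set along only about $M^{2/3}$ of them.

**Theorem 4.1.** Let $\eta\neq\mu$ be uniform $M$-point clouds with integer coordinates in $[-\Delta,\Delta]$, in any dimension $d$, and let $\varepsilon\in(0,1)$. With probability at least $2/3$, Algorithm 2 returns a number in $(1\pm\varepsilon)\,\mathrm{SW}_1(\eta,\mu)$ after
$$
\tilde O\Big(\varepsilon^{-2}d\,\big(M\sqrt\kappa+M^{2/3}\kappa\big)\Big)
$$
operations. This is $\tilde O(\varepsilon^{-2}dM^{5/3})$ for every such input.

Stopping at the worst-case time bound and taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

### 4.1 A reference matching

The first ingredient is a rough matching in $\mathbb R^d$, computed once and reused for all directions.

**Proposition 4.2.**

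(i) In $\tilde O(dM)$ operations one can compute a perfect matching whose total length $\hat W$ is $\tilde O(W)$ with probability at least $0.9$.

(ii) We have $W\le\tilde O(1)\cdot\mathbb E\int D_g(t)^2\,\mathrm dt$. In particular, $\kappa=\tilde O(M)$.

Part (i) is the standard tree matching of Charikar (2002) and Indyk and Thaper (2003), with the hash functions of Datar et al. (2004). Part (ii) is in the spirit of the discrepancy bounds of Alexander (1990). Its proof uses the known relation between Poisson hyperplane tessellations and the exponential kernel (see O'Reilly and Tran, 2022).

Relabel the points so that the reference matching pairs $x_i$ with $y_i$. With $L$ a large constant multiple of $\sqrt{\log P}$, set
$$
\ell_i=L\big(\|x_i-y_i\|_2+\hat W/M\big),\qquad B=\sum_i\ell_i=2L\hat W .
$$
Note that $\ell_i\ge B/(2M)$. Call $g$ *regular* if $|\langle g,x_i-y_i\rangle|\le\ell_i$ for all $i$. A regular direction has $f(g)\le B$.

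### 4.2 Screening a direction

Fix $g$. Each matched pair projects to a signed interval
$$
\chi_i(t)=\mathbf 1\{\langle g,x_i\rangle\le t\}-\mathbf 1\{\langle g,y_i\rangle\le t\},\qquad D_g=\sum_i\chi_i .
$$
The cost $f(g)$ is small when these intervals nearly cancel. Sorting a subsample need not reveal this, because an interval and the intervals that cancel it may rarely be sampled together.

We therefore count signed overlaps between sampled intervals, giving less weight to crowded parts of the line. This adapts the collision statistics of closeness testing (Batu et al., 2013; Chan et al., 2014) and the flattening idea of Diakonikolas and Kane (2016). The resulting quadratic statistic controls $f(g)$ because $D_g$ takes integer values.

**Algorithm 1: Screen$(g,\tau,\alpha)$**

1. Draw a $\mathrm{Poisson}(\alpha M)$ number of uniform indices. Let $m(t)$ be the sum of $|\chi_i(t)|$ over these draws, and let $w=1/(1+m)$.
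2. Let $K=C\alpha MB/\tau$, with $C$ a large absolute constant, and $\rho_i=K\ell_i/B$.
3. Independently draw a $\mathrm{Poisson}(K)$ number of indices with probabilities $\ell_i/B$. Let $Z_i$ be the number of times $i$ is drawn.
4. By sorting the endpoints of the drawn intervals, compute
$$\hat U=\int w\left[\Big(\sum_i\frac{Z_i\chi_i}{\rho_i}\Big)^2-\sum_i\frac{Z_i\chi_i^2}{\rho_i^2}\right]\mathrm dt .$$
5. Accept if $\hat U\ge\tau/80$.

**Proposition 4.3.** Let $M^{-1/3}\le\alpha\le1$ and $\alpha B\le\tau\le B$. Given the partial sums of $(\ell_i)$, Algorithm 1 uses $\tilde O(d\alpha MB/\tau)$ operations in expectation. If $g$ is regular, then:

(i) if $f(g)\ge\tau$, it accepts with probability at least $3/4$;

(ii) if $f(g)\le\alpha\tau/3200$, it rejects with probability at least $3/4$.

### 4.3 The stratified estimator

Directions of cost about $\tau$ call for a number of samples proportional to $\tau$, while screening for them costs an amount proportional to $1/\tau$. Every dyadic stratum therefore costs about the same. The gap between (i) and (ii) is affordable because Markov's inequality limits how often $f(g)$ falls in it.

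**Algorithm 2: Stratified sliced Wasserstein estimation**

1. Compute the reference matching, $(\ell_i)$ and $B$. Let $k$ be a large constant multiple of $\varepsilon^{-2}\log P$. Set $s=B$.
2. Let $R=B/s$ and $\alpha=\max\{R^{-1/2},M^{-1/3}\}$. Let $\tau_j=2^j\alpha B$ for $0\le j\le J$, where $J$ is the first index with $\tau_J\ge B$. Define the strata
$$A_0=\{g:f(g)\le\tau_0\},\qquad A_j=\{g:\tau_{j-1}<f(g)\le\tau_j\}.$$
3. For each $j$, draw $N_j=\lceil k\tau_j/s\rceil$ independent standard Gaussian directions.
   - If $j=0$, keep all of them.
   - If $j\ge1$, keep those accepted by a majority of $O(\log P)$ runs of Screen$(g,\tau_{j-1},\alpha)$.
   - Compute $f(g)$ exactly for each kept direction, and set $T_j=N_j^{-1}\sum_{g\text{ kept}}f(g)\mathbf 1\{g\in A_j\}$.
4. Let $T=\sum_jT_j$. If $T\ge s/4$, return $T/(M\,\mathbb E\|g\|_2)$. Otherwise halve $s$ and go to Step 2.

## 5 HARDNESS FOR LARGE ORDERS

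For every order $p$, the distance $\mathrm W_p$ is found by solving an assignment problem in $O(dM^2+M^3)$ operations. We now show that, under a standard hypothesis, no fixed polynomial suffices for all the sliced distances.

The randomised *Gap Exponential Time Hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $\gamma,\delta>0$, no randomised algorithm running in time $2^{\delta n}$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

**Theorem 5.1.**

(i) Assume randomised Gap-ETH. There are $c>0$ and $p_0$ such that, for every fixed $p\ge p_0$, no randomised algorithm running in time $O(M^{cp})$ approximates $\mathrm{SW}_p$ between uniform $M$-point clouds within a factor $M^c$ with probability $2/3$. This holds even when $d=O(p\log M)$ and $\Delta=M^{O(1)}$.

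(ii) Assume only that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c>0$ such that no randomised polynomial-time algorithm approximates $\mathrm{SW}_p$ within a factor $M^c$ when the integer $p\le d$ is part of the input.

The reduction builds clouds whose projections are close in all directions unless the formula is nearly satisfiable. Differences hidden in rare directions are familiar from statistical lower bounds (Diakonikolas et al., 2017). We keep the clouds small by sampling a Fourier series, as Aharonov and Regev (2005) do for lattice problems.

**Remark 5.2.** The exponent in (i) has the right order in $p$. Let $F(g)=\mathrm W_p^p((\Pi_g)_\#\eta,(\Pi_g)_\#\mu)$. By a union bound, with probability at least $1/2$ we have $|\langle g,x_i-y_j\rangle|\ge\|x_i-y_j\|_2/(2M^2)$ for all $i,j$. Hence $\mathbb EF\ge\frac12(2M^2)^{-p}\mathrm W_p^p$. Projecting an optimal matching gives $(\mathbb EF^2)^{1/2}\le C_p\mathrm W_p^p$. Plain Monte Carlo therefore achieves relative error $\varepsilon$ with $O_p(\varepsilon^{-2}M^{4p})$ directions.

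## 6 CONCLUSION

For order one, no coupling of directions reaches constant relative MSE with polynomially fewer than $M$ slices on all inputs. Stratification by cost, combined with screening, computes the distance to relative accuracy with exponent $5/3$ in every dimension. For large orders, assuming Gap-ETH, slicing makes the problem harder than optimal transport.

We do not know whether $5/3$ is optimal, and the threshold $p_0$ depends on the unspecified constants of Gap-ETH. We also leave open whether $\mathrm{SW}_2$, or the projected Wasserstein distance of Rowland et al. (2019), can be approximated to relative error in subquadratic time in high dimension.

# APPENDIX

Throughout, $\sigma=\sum_i\delta_{x_i}-\sum_i\delta_{y_i}$ and $\hat\sigma(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}\sigma(\mathrm dx)$. Since $t\mapsto e^{\mathrm it}$ is 1-Lipschitz,
$$
f(g)\ge|\hat\sigma(g)|.\tag{1}
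$$

## 7 Proofs of results in Section 3

**Proof of Proposition 3.1.** Let $d=\lceil4/\gamma\rceil$. Constants in this proof may depend on $d$. For a large even integer $A$, let the two clouds be the points of $\{0,\dots,A-1\}^d$ with even and with odd coordinate sum. Then $M=A^d/2$ and
$$
\hat\sigma(\xi)=\prod_{j=1}^d\mathcal K(\xi_j),\qquad \mathcal K(u)=\sum_{a=0}^{A-1}(-1)^ae^{\mathrm iau},\qquad|\mathcal K(u)|\le\min\Big\{A,\ \frac1{|\cos(u/2)|},\ A^2|u|\Big\}.
$$
The Gaussian density is bounded below on $[0,2\pi]$, and $\int_0^{2\pi}|\mathcal K|^2=2\pi A$. So (1) gives $\mathbb Ef^2\ge cA^d$.

We now bound $S$ from above. For every $\omega\neq0$, the density of $\omega g_1$ modulo $2\pi$ is at most an absolute constant on $[\pi/2,3\pi/2]$. Hence
$$\mathbb E|\hat\sigma(\omega g)|\le\min\{C\log A,\ A^2|\omega|\}^d.$$
The function $D_g$ is a signed sum of $2M$ unit steps. Convolving it with the $N(0,M^{-2})$ density therefore changes it by at most 2 in $L^1$. By Fourier inversion, the convolution is bounded in absolute value by
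$$
\Psi(g)=\int|\hat\sigma(\omega g)|\,e^{-\omega^2/(2M^2)}\frac{\mathrm d\omega}{|\omega|},\qquad\text{where}\quad \mathbb E\Psi\le C(\log A)^{d+1}.
$$
As $D_g$ is supported on an interval of length at most $A\|g\|_1$, we get $f(g)\le2+A\|g\|_1\Psi(g)$.

Use this bound when $\|g\|_\infty\le\log A$. Otherwise use $f(g)\le MA\|g\|_1$, which contributes $O(1)$ to $S$ by the Gaussian tail bound. This gives $S\le CA(\log A)^{d+2}$.

Write $g=\|g\|_2v$, with $v$ uniform and independent of $\|g\|_2$. By homogeneity of $f$, for large $A$,
$$
\frac{\mathbb Ef(v)^2}{(\mathbb Ef(v))^2}\ge\frac{cA^{d-2}}{(\log A)^{2d+4}}\ge M^{1-\gamma}.
$$
Finally, $N^{-1}\sum_nf(v_n)$ has mean $\mathbb Ef(v)$. Its second moment is at least $\mathbb Ef(v)^2/N$, since all cross terms are non-negative. ∎

## 8 Proofs of results in Section 4

**Proof of Proposition 4.2.** Let $\delta_0=2\sqrt d\,\Delta$ and $\delta_j=2^{-j}\delta_0$. Let $I$ be the first index with $\delta_I<1$, and let $q=\lceil\log_2(400M^2I)\rceil$. Both $I$ and $q$ are $O(\log P)$.

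Consider successively finer partitions $\mathcal P_0,\dots,\mathcal P_I$ of the data locations, with $\mathcal P_0$ trivial. Call them *valid* if all cells of $\mathcal P_j$ have diameter at most $\delta_j$. Starting from $\mathcal P_I$ and moving to coarser partitions, match as many of the remaining points as possible inside each cell.

After level $j$, exactly $\frac12\sum_{C\in\mathcal P_j}|\sigma(C)|$ pairs remain to be matched. For valid partitions, the pairs matched at level $I$ have length zero, since coordinates are integers. The total length is then at most
$$
\Sigma=\sum_{j=1}^I\frac{\delta_{j-1}}2\sum_{C\in\mathcal P_j}|\sigma(C)|.\tag{2}
$$

(i) For each $j\ge1$ draw $q$ independent functions $x\mapsto\lfloor2\langle g,x\rangle/\delta_j+u\rfloor$, with $g$ standard Gaussian and $u$ uniform on $[0,1]$. Let $\mathcal P_j$ be generated by the functions of levels $1,\dots,j$.

Two points at distance greater than $\delta_j$ agree under one level-$j$ function with probability at most $\mathbb P(|N(0,1)|<1/2)<1/2$. By a union bound, the partitions are valid with probability at least $0.99$.

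Points $x,y$ are separated by $\mathcal P_j$ with probability at most
$$\sum_{i\le j}2q\|x-y\|_2/\delta_i\le4q\|x-y\|_2/\delta_j.$$
Also, $\frac12\sum_{C\in\mathcal P_j}|\sigma(C)|$ is at most the number of pairs of an optimal matching that $\mathcal P_j$ separates. Thus $\mathbb E\Sigma\le8qIW$. By Markov's inequality, $\hat W\le160qIW$ with probability at least $0.9$. The partitions and the matching take $\tilde O(dM)$ operations.

(ii) Write $\sigma=\sum_as_a\delta_{z_a}$ with $s_a=\pm1$, and set $r_{ab}=\|z_a-z_b\|_2$ and $c_0=\sqrt{2/\pi}$. Since $\sum_as_a=0$,
$$
\mathcal E:=\mathbb E\int D_g^2=-\frac12\sum_{a,b}s_as_b\,\mathbb E|\langle g,z_a-z_b\rangle|=-\frac{c_0}2\sum_{a,b}s_as_br_{ab}.
$$
For $u\ge0$ we have the classical identities
$$
e^{-u}=\frac1{2\sqrt\pi}\int_0^\infty e^{-1/(4t)}e^{-tu^2}\frac{\mathrm dt}{t^{3/2}},\qquad u=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tu^2})\frac{\mathrm dt}{t^{3/2}}.
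$$
The Gaussian kernel is positive semidefinite, so $\sum_{a,b}s_as_be^{-t\lambda^2r_{ab}^2}\ge0$ for every $\lambda>0$. Bounding $e^{-1/(4t)}$ by 1 and using $\sum_as_a=0$ again gives
$$
\sum_{a,b}s_as_be^{-\lambda r_{ab}}\le-\lambda\sum_{a,b}s_as_br_{ab}=\frac{2\lambda}{c_0}\mathcal E.\tag{3}
$$

Let $\lambda_j=q/\delta_j$. For $j\geq1$, let $\mathcal P_j$ be cut out by a Poisson process of hyperplanes $\{x:\langle g,x\rangle=t\}$ with intensity $(\lambda_j/c_0)\,N(0,I_d)(\mathrm dg)\,\mathrm dt$. Couple these processes by superposition, so that the partitions are nested.

Points $z_a,z_b$ share a cell of $\mathcal P_j$ with probability $e^{-\lambda_jr_{ab}}$. So the partitions are again valid with probability at least $0.99$. Each $\sigma(C)$ is an integer, and therefore (3) gives
$$
\mathbb E\sum_{C\in\mathcal P_j}|\sigma(C)|\le\mathbb E\sum_{C\in\mathcal P_j}\sigma(C)^2=\sum_{a,b}s_as_be^{-\lambda_jr_{ab}}\le\frac{2q}{c_0\delta_j}\mathcal E .
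$$
By (2), $\mathbb E\Sigma\le2qI\mathcal E/c_0$. By Markov's inequality, some valid realisation has $\Sigma\le4qI\mathcal E/c_0$. Hence $W\le4qI\mathcal E/c_0$.

Finally, $|D_g|\le M$ gives $\mathcal E\le MS$, so $\kappa=\tilde O(M)$. ∎

**Proof of Proposition 4.3.** Only the drawn pairs are projected, and their expected number is $\alpha M+K=O(K)$. This gives the running time.

Write $D=D_g$, $f=f(g)$, $n(t)=\sum_i|\chi_i(t)|$ and $U=\int wD^2$. We have $|D|\le n$. Regularity gives $\int|\chi_i|\le\ell_i$ and $\int n\le B$.

*Step 1: comparing $U$ with $f$.* The count $m(t)$ is Poisson with mean $\alpha n(t)$. Where $n(t)>0$,
$$
\mathbb E\,w(t)=\frac{1-e^{-\alpha n(t)}}{\alpha n(t)}\le\frac1{\alpha n(t)}.\tag{4}
$$
Hence $\mathbb EU\le f/\alpha$. In case (ii), Markov's inequality gives $U\le\tau/160$ with probability at least $0.95$.

For case (i), we claim that pointwise
$$
|D|\le20\,wD^2+m/40 .
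$$
If $m=0$, this holds because $D$ is an integer. If $m\ge1$, it follows from $|D|\le20D^2/(1+m)+(1+m)/80$. Now $\mathbb E\int m\le\alpha B\le\tau$, so $\int m\le20\tau$ with probability at least $0.95$. On that event $\tau\le f\le20U+\tau/2$, so $U\ge\tau/40$.

*Step 2: the variance of $\hat U$.* Condition on $w$ and put $G_{ij}=\int w\chi_i\chi_j$. This matrix is positive semidefinite and $\sum_{i,j}G_{ij}=U$. The $Z_i$ are independent Poisson variables with means $\rho_i$. With $\bar Z_i=Z_i-\rho_i$,
$$
\hat U-U=2\sum_i\frac{\bar Z_i}{\rho_i}\sum_jG_{ij}+\sum_{i,j}\frac{G_{ij}}{\rho_i\rho_j}\big(\bar Z_i\bar Z_j-\mathbf 1\{i=j\}Z_i\big).
$$
The variables $\bar Z_i$, $\bar Z_i\bar Z_j$ (for $i<j$) and $\bar Z_i^2-Z_i$ are centred and mutually uncorrelated. Their variances are $\rho_i$, $\rho_i\rho_j$ and $2\rho_i^2$ respectively.

Set $H_{ij}=G_{ij}/\sqrt{\rho_i\rho_j}$, $b_i=\sqrt{\rho_i}$ and $V=\|H\|_F$. Then $H$ is positive semidefinite and $b^\top Hb=U$. Therefore
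$$
\mathbb E[\hat U\mid w]=U,\qquad\mathrm{Var}(\hat U\mid w)=4\|Hb\|_2^2+2V^2\le4VU+2V^2.\tag{5}
$$

*Step 3: bounding $V$.* By Cauchy–Schwarz, $G_{ij}^2\le\ell_i\int w^2|\chi_i||\chi_j|$. Using $\ell_i/\rho_i=B/K$, $\rho_j\ge K/(2M)$ and $w\le1$, we obtain
$$
V^2\le\frac{2MB}{K^2}\int wn^2 .
$$
By (4), $\mathbb E\int wn^2\le B/\alpha$. So with probability at least $0.95$,
$$
V^2\le\frac{40MB^2}{\alpha K^2}=\frac{40\tau^2}{C^2\alpha^3M}\le\frac{40\tau^2}{C^2}.
$$
The last inequality is where $\alpha\ge M^{-1/3}$ is used.

*Step 4: conclusion.* Suppose that the events of Steps 1 and 3 hold. In case (i), an error requires $|\hat U-U|\ge U/2$, where $U\ge\tau/40$. In case (ii), it requires $|\hat U-U|\ge\tau/160$, where $U\le\tau/160$. By (5) and Chebyshev's inequality, each has probability $O(1/C)$, which is at most $0.05$ for large $C$. The total error probability is at most $0.15$. ∎

**Proof of Theorem 4.1.** Condition on a reference matching with $\hat W=\tilde O(W)$, which is obtained with probability at least $0.9$. By Proposition 4.2,
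$$1\le B/S=\tilde O(\kappa)=\tilde O(M).$$
Call a round *admissible* if its value of $s$ is at least $S$. The first round is admissible. There are $O(\log P)$ admissible values of $s$, and together their rounds draw $\tilde O(\varepsilon^{-2}M)$ directions. For the analysis, imagine that all these rounds are run.

Let $\zeta=P^{-C'}$ for a large constant $C'$. A direction is irregular with probability at most $2Me^{-L^2/2}$, which is at most $\zeta$ for suitable $L$. Every threshold used for screening lies in $[\alpha B,B]$. So, by Proposition 4.3, the majority vote can be made to err with probability at most $\zeta$ in cases (i) and (ii).

*Accuracy.* In an admissible round, let $T^*$ be the value that $T$ would take if every direction were kept. Since the samples are independent,
$$
\mathrm{Var}\,T^*\le\sum_j\frac{\tau_j\,\mathbb E[f\mathbf 1_{A_j}]}{N_j}\le\frac{sS}k\le\frac{s^2}k .
$$
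Every direction outside the strata is irregular. Also $(\mathbb Ef^2)^{1/2}\le\hat W$, because $f(g)\le\sum_i|\langle g,x_i-y_i\rangle|$. Hence
$$
0\le S-\mathbb ET^*\le\hat W\sqrt\zeta\le\varepsilon s/16 .
$$
We have $T=T^*$ unless a direction drawn for some $j\ge1$ lies in $A_j$ and is discarded. This has probability at most $2\zeta$ per direction. By Chebyshev's inequality and a union bound, with probability at least $0.98$ every admissible round satisfies
$$
|T-S|\le\varepsilon s/8 .
$$

Work on this event. If an admissible round does not return, then $S\le s/4+s/8<s/2$, so the next round is admissible too. Since $S>0$, the algorithm returns in an admissible round. In that round $S\ge s/4-s/8=s/8$, and so $|T-S|\le\varepsilon S$.

*Cost.* Fix an admissible round. Since $\tau_j/s\ge\alpha R\ge1$, we have $N_j\le2k\tau_j/s$. There are three expected costs.

- Stratum $A_0$ uses $O(k\alpha R)$ exact evaluations, which cost $\tilde O(kdM\alpha R)$.
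- For each $j\ge1$, screening costs $N_j\cdot\tilde O(d\alpha MB/\tau_{j-1})=\tilde O(kdM\alpha R)$.
- For each $j\ge1$, Proposition 4.3(ii) and Markov's inequality show that a direction is kept with probability at most $3200S/(\alpha\tau_{j-1})+2\zeta$. So $O(k/\alpha)$ directions are kept in expectation. As $1/\alpha\le\sqrt R\le\alpha R$, evaluating them costs $\tilde O(kdM\alpha R)$.

There are $O(\log M)$ strata per round. Moreover, $\alpha R=\max\{\sqrt R,\ M^{-1/3}R\}$ and $R\le B/S=\tilde O(\kappa)$. The expected cost of all admissible rounds is therefore
$$\tilde O\big(\varepsilon^{-2}d(M\sqrt\kappa+M^{2/3}\kappa)\big).$$
With probability at least $0.9$, the cost is at most ten times its expectation. The total failure probability is at most $0.1+0.02+0.1<1/3$. Substituting $\kappa=\tilde O(M)$ gives the worst-case bound. ∎

## 9 Proofs of results in Section 5

**Proof of Theorem 5.1.** Fix $\gamma\in(0,1/2]$. Take a 3-CNF formula on $n$ variables, with $n$ large and with distinct variables in each clause. Suppose that either it is satisfiable (YES), or every assignment violates at least a fraction $\gamma$ of its clauses (NO). Constants below depend only on $\gamma$. For a large constant $C_1$, let
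$$
r=\lceil C_1(n/p+\log n)\rceil,\qquad \beta_0=\Big(\frac{1-\gamma}2\Big)^r\ge4^{-r},\qquad \beta_1=\Big(\frac{1-\gamma/2}2\Big)^r .
$$

*Step 1: a trigonometric polynomial.* For $\theta\in\mathbb R^n$, set variable $i$ to true with probability $(1+\cos\theta_i)/2$, independently. Let $\varphi(\theta)\in[0,1]$ be the expected fraction of satisfied clauses.

In the NO case, $\varphi\le1-\gamma$ everywhere. In the YES case, a satisfying assignment corresponds to a point of $\{0,\pi\}^n$. On a cube $Q$ of small constant side around that point, every clause is satisfied with probability at least $1-\gamma/2$. Thus $\varphi\ge1-\gamma/2$ on $Q$, and $Q$ has standard Gaussian measure at least $e^{-Cn}$.

Each clause contributes $1-\prod(1\pm\cos\theta_i)/2$ to the average defining $\varphi$. The Fourier coefficients of the product are real, and their absolute values sum to 1. Hence we can efficiently sample a sign $s$ and a vector $z\in\mathbb Z^n$ with $\|z\|_1\le3$ such that $\mathbb E[se^{\mathrm i\langle\theta,z\rangle}]=\varphi(\theta)/2$. Multiplying the signs and adding the vectors of $r$ independent samples gives the same representation of $(\varphi/2)^r$, with $\|z\|_1\le3r$.

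Take $K=\lceil Cnr\,64^r\rceil$ independent samples $(s_j,z_j)$ of the latter kind, and define
$$
\psi(\theta)=\frac1K\sum_{j=1}^Ks_je^{\mathrm i\langle\theta,z_j\rangle}.
$$
Both $\psi$ and $(\varphi/2)^r$ are $2\pi$-periodic in each coordinate and $3r$-Lipschitz for $\|\cdot\|_\infty$. Apply Hoeffding's inequality on a net of mesh $8^{-r}/(12r)$, which has $e^{O(nr)}$ points. With probability at least $0.99$,
$$\sup_\theta|\psi-(\varphi/2)^r|\le8^{-r}\le\beta_0/2.$$
We assume this from now on. It implies
$$
\text{NO: }\ \sup|\psi|\le2\beta_0,\qquad\qquad\text{YES: }\ |\psi|\ge\beta_1/2\ \text{ on }Q.\tag{6}
$$

*Step 2: the clouds.* Add one coordinate, with basis vector $e_0$, so that $d=n+1$. Let $H=4^r$, $m=KH$ and $\Lambda=3r+1$. For $1\le j\le K$ and $1\le h\le H$, consider the two points
$$
z_j+(h/H-1)e_0\qquad\text{and}\qquad z_j+(h/H)e_0 .
$$
If $s_j=1$, put the first in $\eta$ and the second in $\mu$. If $s_j=-1$, do the opposite.

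Then add to both clouds the points $(\Lambda a/m)e_i$, for $0\le i\le n$ and integers $|a|\le m$. All points have $\ell_1$ norm at most $\Lambda$. Each cloud has
$$M=m+(n+1)(2m+1)\le4(n+1)m$$
points, so $4^r\le M\le e^{10r}$ for large $n$.

*Step 3: the NO case.* Let $(v_0,v)\in\mathbb R\times\mathbb R^n$ be a unit vector with $v_0\ne0$, and let $D$ be its count difference. The common points cancel in $D$. Put $\vartheta(y)=(1-|y|)_+$. For each $j$, the number of its $H$ projected pairs that straddle $t$ is within 1 of $H\vartheta((t-\langle v,z_j\rangle)/v_0)$. Therefore
$$
|D(t)|\le H\Big|\sum_js_j\,\vartheta\Big(\frac{t-\langle v,z_j\rangle}{v_0}\Big)\Big|+K .
$$
The function $\vartheta$ is the characteristic function of a real random variable $\omega$, namely one with the Fejér density. The sum therefore equals $K\,\mathbb E_\omega[e^{\mathrm i\omega t/v_0}\psi(-\omega v/v_0)]$. By (6) and $1/H\le\beta_0$,
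$$
\sup_t|D(t)|\le3\beta_0m .
$$

Let $\nu=\|(v_0,v)\|_\infty\le1$. All projected points lie in $[-\Lambda\nu,\Lambda\nu]$. Both projected clouds contain a grid of spacing $\Lambda\nu/m$ that spans this interval.

Let $a$ and $b$ be the $i$th smallest projected points of $\eta$ and $\mu$, and suppose that $a<b$. If $(a,b)$ contains $l$ grid points, then $D(t)\ge l+1$ for $t$ just below $b$. Hence
$$b-a\le(l+1)\Lambda/m\le3\Lambda\beta_0.$$
The case $b<a$ is symmetric. So the sorted matching moves no point by more than $3\Lambda\beta_0$, and
$$
\mathrm{SW}_p(\eta,\mu)\le3\Lambda\beta_0.\tag{7}
$$

*Step 4: the YES case.* Let $(g_0,g)$ be standard Gaussian. With probability at least $e^{-Cn}$, we have $g\in Q$ and $g_0\in[1,2]$. On this event,
$$
|\hat\sigma(g_0,g)|=K|\psi(g)|\;|1-e^{\mathrm ig_0}|\;\Big|\sum_{h=1}^He^{\mathrm ig_0h/H}\Big|\ge K\cdot\frac{\beta_1}2\cdot2\sin(1/2)\cdot H\cos1\ge\frac{m\beta_1}4 .
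$$
Here we used that the phases $g_0h/H$ lie in an arc of length at most 2.

On the same event, $\|(g_0,g)\|_2\le C\sqrt n$. By (1) and $M\le4(n+1)m$, the projections on the corresponding unit vector satisfy $\mathrm W_p\ge\mathrm W_1\ge\beta_1/(Cn^{3/2})$. A normalised Gaussian vector is uniform on the sphere, so
$$
\mathrm{SW}_p(\eta,\mu)\ge\frac{e^{-Cn/p}\beta_1}{Cn^{3/2}}.\tag{8}
$$

*Step 5: conclusion.* We have $\beta_1/\beta_0\ge(1+\gamma/2)^r\ge e^{\gamma r/3}$. For $C_1$ large enough, the right side of (8) therefore exceeds that of (7) by a factor of at least
$$e^{\gamma r/8}\ge M^{\gamma/80}.$$
An approximation within a factor $M^{\gamma/200}$ thus distinguishes YES from NO, with success probability at least $0.99\cdot\frac23>\frac12$, which repetition amplifies.

Scaling by $m$ makes all coordinates integers of size $M^{O(1)}$. The dimension is $n+1=O(p\log M)$, and the construction takes time $M\,\mathrm{poly}(n)$.

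For (i), take $\gamma$ and $\delta$ from Gap-ETH, decreasing $\gamma$ to $1/2$ if necessary. For fixed $p$,
$$
M^{cp}\le e^{10cpr}\le e^{10cC_1n}\,n^{O(p)}.
$$
Choose $c\le\gamma/200$ with $e^{10cC_1}\le2^{\delta/2}$, and let $p_0=1/c$. For $p\ge p_0$, the construction and the supposed algorithm together take time $2^{\delta n/2}\,\mathrm{poly}(n)$. This contradicts Gap-ETH.

For (ii), take $p=n$. Then $r=O(\log n)$ and the reduction runs in polynomial time. By the PCP theorem (Arora et al., 1998), distinguishing YES from NO is NP-hard for some constant $\gamma>0$. ∎
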